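\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Invariant minimal convex majorants of functions and\\ a nonconvex Ryll-Nardzewski theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a function that is invariant under a group of affine maps has an invariant minimal convex majorant. For concave functions this is the invariant Hahn--Banach problem. For arbitrary real-valued functions we prove that every invariant continuous convex majorant lies above an invariant minimal one in three cases: the space is finite-dimensional; the space is Asplund and the orbits are bounded; the space is Banach and the orbits are relatively weakly compact. In contrast with the concave case, amenability does not suffice: the assertion fails for the shift on $\ell^1(\Z)$. It holds for all groups acting on a normed space exactly when the space is finite-dimensional, and for all isometric representations of a topological group exactly when the group is precompact. The same methods show that the existence of minimal convex majorants of Lipschitz functions needs no choice in uniformly smooth spaces, but is equivalent to the axiom of choice in general. We give applications to lower envelope presentations, convex components and Demyanov--Rubinov subdifferentials.
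\end{abstract}

\noindent\textbf{AMS classification:} 49J52, 52A41, 46A22, 47H10, 03E25

\section{Introduction}

By the invariant form of the Hahn--Banach theorem \cite{AM,Day}, a sublinear function that is invariant under an amenable group of linear maps majorizes an invariant linear functional. The fixed point theorems of Ryll-Nardzewski \cite{RN} and of Namioka and Phelps \cite{NP} replace amenability with a condition on the space. For a continuous sublinear function on a reflexive or, more generally, an Asplund space, any group of linear isometries is allowed. Further results of this kind can be found in \cite{GM}.

In 2018 Gorokhovik \cite{Gor}, extending the theory of exhaustive families of Demyanov and Rubinov \cite{DR}, studied the family $\Sigma^+(f)$ of all pointwise minimal convex majorants of a function $f$; see also \cite{Gor22}. He showed that every convex majorant of $f$ lies above a member of $\Sigma^+(f)$, and he used these families to define the Demyanov--Rubinov sub- and superdifferentials. If $f$ is concave, the continuous members of $\Sigma^+(f)$ are affine. His existence theorem is therefore a nonconvex form of the Hahn--Banach theorem.

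The family $\Sigma^+(f)$ is determined by $f$, so the symmetries of $f$ permute its members. The members themselves, however, are obtained from Zorn's lemma. This suggests the question studied here: \emph{does an invariant function have an invariant minimal convex majorant?} The fixed point theorems above do not apply, because $\Sigma^+(f)$ is not convex even for $f(x)=-x^2$. It is easy to pass from an invariant convex majorant to one that is minimal among the invariant ones. The issue is whether it can then be lowered further by breaking the symmetry. For finite groups averaging shows that it cannot, but for infinite groups the improvement may vanish on averaging.

The closest earlier work known to us concerns one particular function, the duality pairing on $Y\times Y^*$ with $Y$ reflexive. Mart\'inez-Legaz and Svaiter \cite{MLS} identified its minimal convex majorants with the Fitzpatrick functions of maximal monotone operators. Bauschke and Wang \cite{BW} constructed maximal monotone extensions explicitly, and Cavagnari, Savar\'e and Sodini \cite{CSS} deduced that such extensions can be chosen invariant under groups of isometries. These constructions rest on a self-duality that a general function does not have. They also admit majorants with infinite values, which have to be excluded in general (Example~\ref{ex:sqrt}).

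Let a group $G$ act on a real normed space $X$ by continuous affine maps. We say that the action has the \emph{majorant property} if, for every invariant function $f:X\to\R$ and every invariant continuous convex function $g:X\to\R$ with $g\ge f$, there is an invariant $h\in\Sigma^+(f)$ with $h\le g$. No regularity is required of $f$, and $h$ must be minimal among \emph{all} convex majorants.

We now describe the contents of the paper.

Section~\ref{s:slack} introduces the slack of a convex majorant, which measures how far it can be lowered at a single point. In Section~\ref{s:fin} we show that in dimension $n$ a majorant can be lowered by $1/(n+1)$ of its slack at all points at once. Iteration gives a canonical minimal majorant, so every action on a finite-dimensional space has the majorant property (Theorem~\ref{t:fin}).

The main theorem is proved in Section~\ref{s:asp}. An action on a Banach space has the majorant property if the space is Asplund and the orbits are bounded, or if the orbits are relatively weakly compact (Theorem~\ref{t:main}). The Namioka--Phelps theorem for bounded linear groups is the special case of a superlinear $f$.

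Section~\ref{s:neg} shows that the amenable half of the classical theory has no such extension. The function $\|x\|_1-\|x\|_\infty$ on $\ell^1(\Z)$ has no shift-invariant minimal convex majorant. We also determine the spaces on which every action has the majorant property (Theorem~\ref{t:spaces}) and the topological groups all of whose isometric representations have it (Theorem~\ref{t:groups}).

In Section~\ref{s:ac} we examine whether Zorn's lemma is needed. Yoshinobu \cite{Yos} recently proved that the existence of maximal convex subsets of arbitrary sets is equivalent to the axiom of choice; his proof uses nonclosed sets without interior. We show that the axiom already follows from the case of epigraphs of Lipschitz positively homogeneous (p.h.) functions (Theorem~\ref{t:ac}). On the other hand, in Hilbert spaces, and in all uniformly smooth spaces, minimal convex majorants of Lipschitz functions can be constructed without choice (Theorem~\ref{t:zf}).

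Section~\ref{s:app} contains the applications.

\section{The slack of a convex majorant}\label{s:slack}

Let $X$ be a real vector space and let $f:X\to\R$. As in \cite{Gor}, a convex majorant of $f$ may take the value $+\infty$, but is not identically $+\infty$. For a \emph{real-valued} convex majorant $g$ we denote by $[f,g]$ the set of convex functions $h$ with $f\le h\le g$. By the \emph{slack} of $g$ we mean the function
\[
\Delta_g(x):=\sup\{g(x)-h(x)\mid h\in[f,g]\}.
\]
The convex hull of a function $u:X\to\R$ is $(\conv u)(z):=\inf\sum_i\lambda_iu(x_i)$, where the infimum is over all finite convex combinations $z=\sum_i\lambda_ix_i$. If $u\le g$ and $\conv u\ge f$, then $\conv u\in[f,g]$. Both the slack and the convex hull commute with affine changes of variable. In particular, they are invariant whenever the data are invariant. We write $\one_E$ for the function equal to $1$ on $E$ and to $0$ elsewhere.

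\begin{proposition}\label{p:slack}
Let $g$ be a real-valued convex majorant of $f$.

$(i)$ One has $0\le\Delta_g\le g-f$, and $g\in\Sigma^+(f)$ if and only if $\Delta_g\equiv0$.

$(ii)$ If $h\in[f,g]$, then $(g-h)+\Delta_h\le\Delta_g$.

$(iii)$ If $X$ is normed and $g$ is continuous, then all members of $[f,g]$ are continuous and $\Delta_g$ is lower semicontinuous.

$(iv)$ For all $x\in X$,
\[
g(x)-\Delta_g(x)=\sup_{y\in X,\ 0<\lambda\le1}\frac{f(\lambda x+(1-\lambda)y)-(1-\lambda)g(y)}{\lambda}.
\]
\end{proposition}

\begin{proof}
Assertion $(i)$ is clear, and $(ii)$ follows from $[f,h]\subset[f,g]$. A real-valued convex function that is locally bounded above is continuous, which gives $(iii)$.

Let $c$ be the supremum in $(iv)$. By convexity $h(x)\ge c$ for all $h\in[f,g]$. Conversely, let $u$ equal $c$ at $x$ and $g$ elsewhere. Merging the points other than $x$ in a convex combination into one point $y$, we see that $\conv u\ge f$. Thus $\conv u\in[f,g]$ and $(\conv u)(x)\le c$.
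\end{proof}

We shall use two facts from \cite{Gor}. First, minimal convex majorants of a p.h.\ function are sublinear \cite[Theorem~3.4]{Gor}. Second, if $f$ is $k$-Lipschitz on a normed space, then every $h\in\Sigma^+(f)$ is real-valued and $k$-Lipschitz \cite[Theorem~4.1]{Gor}. The second fact requires no choice, since $x\mapsto\inf_y(h(y)+k\|x-y\|)$ is a $k$-Lipschitz convex function between $f$ and $h$.

Finally, if a group $G$ acts by affine maps and $h$ is an invariant convex majorant of $f$, then
\begin{equation}\label{e:orbit}
h(x)\ge h(z)\ge f(z)\quad\text{for all }x\in X\text{ and all }z\in\conv(Gx).
\end{equation}

\section{Invariant minimal convex majorants on finite-dimensional spaces}\label{s:fin}

The following iteration is modelled on the retraction onto the tight span of a metric space, which is due to Dress (see \cite[Proposition~3.1]{Lang}).

\begin{theorem}\label{t:fin}
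Let $\dim X=n$, $1\le n<\infty$, and let $g$ be a real-valued convex majorant of $f:X\to\R$. The functions
\[
g_0:=g,\qquad g_{k+1}:=\conv\Bigl(g_k-\frac1{n+1}\Delta_{g_k}\Bigr)
\]
belong to $[f,g]$ and decrease to a function $g_\infty\in\Sigma^+(f)$, with
\[
0\le g_k-g_\infty\le\Bigl(\frac n{n+1}\Bigr)^k(g-f).
\]
Every affine bijection preserving $f$ and $g$ preserves $g_\infty$. Hence every affine action on $X$ has the majorant property.
\end{theorem}

\begin{proof}
Suppose that $g_k\in[f,g]$. By Carath\'eodory's theorem \cite[Corollary~17.1.5]{Rock}, the convex hull can be computed with combinations $z=\sum_{i=0}^n\lambda_ix_i$ of $n+1$ points. Given such a combination and $\varepsilon>0$, choose $h_i\in[f,g_k]$ with $h_i(x_i)\le g_k(x_i)-\Delta_{g_k}(x_i)+\varepsilon$. Let $h$ be the arithmetic mean of $h_0,\dots,h_n$. Then $h\in[f,g_k]$, and
\[
f(z)\le h(z)\le\sum_i\lambda_ih(x_i)\le\sum_i\lambda_i\Bigl(g_k(x_i)-\frac{\Delta_{g_k}(x_i)}{n+1}\Bigr)+\varepsilon .
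\]
Therefore $g_{k+1}\in[f,g_k]$.

Since $g_k-g_{k+1}\ge\Delta_{g_k}/(n+1)$, Proposition~\ref{p:slack}$(ii)$ gives $\Delta_{g_{k+1}}\le\frac n{n+1}\Delta_{g_k}$. The limit $g_\infty$ belongs to every $[f,g_k]$, so the same proposition yields
\[
(g_k-g_\infty)+\Delta_{g_\infty}\le\Delta_{g_k}\le\Bigl(\frac n{n+1}\Bigr)^k(g-f).
\]
This proves the estimate and shows that $\Delta_{g_\infty}\equiv0$. Each step preserves the common affine symmetries of $f$ and $g$.
\end{proof}

The majorant $g$ cannot be allowed to take the value $+\infty$.

\begin{example}\label{ex:sqrt}
The function $f(x_1,x_2)=\sqrt{|x_1x_2|}$, considered in \cite{Gor}, is invariant under the group generated by the maps sending $(x_1,x_2)$ to $(2x_1,x_2/2)$, $(x_2,x_1)$ and $(-x_1,x_2)$. The convex hull of every nonzero orbit is the whole plane. By \eqref{e:orbit}, the invariant convex majorants are exactly the functions that are finite and nonnegative at the origin and equal to $+\infty$ elsewhere. None is minimal, since the function equal to $0$ on a coordinate axis and to $+\infty$ off it is a smaller convex majorant.
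\end{example}

\section{Invariant minimal convex majorants for groups with bounded or weakly compact orbits}\label{s:asp}

In infinite dimensions there is no bound on the number of points in a convex combination. The next lemma replaces this bound with a smoothness condition. Its use of a midpoint is inspired by the proof of the Ryll-Nardzewski theorem given by Namioka and Asplund \cite{NA}.

\begin{lemma}\label{l:lower}
Let $g$ be a real-valued convex majorant of a function $f:X\to\R$ on a vector space $X$. Let $E\subset X$, $\delta>0$ and $0<t\le1$ be such that, for all $x,y\in E$,
\begin{equation}\label{e:hyp}
\Delta_g(x)>\delta\quad\text{and}\quad g\bigl(y+t(x-y)\bigr)+g\bigl(y-t(x-y)\bigr)-2g(y)\le\frac{t\delta}2 .
\end{equation}
Then $\conv(g-\eta\one_E)\in[f,g]$, where $\eta:=t\delta/10$.
\end{lemma}

\begin{proof}
Fix a convex combination $z=\sum_{i=1}^m\lambda_ix_i$. Let $L$ be the linear span of $x_1,\dots,x_m$, and put $F:=E\cap\{x_1,\dots,x_m\}$. Let $P$ be the convex set of affine functions $a:L\to\R$ such that $a\le g$ on $L$ and $a(z)\ge f(z)$. It suffices to find $a\in P$ with $a\le g-\eta$ on $F$, for then
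\[
f(z)\le a(z)=\sum_i\lambda_ia(x_i)\le\sum_i\lambda_i(g-\eta\one_E)(x_i).
\]

Since $L$ is finite-dimensional, the restriction to $L$ of each $h\in[f,g]$ has an affine minorant that agrees with it at $z$. This minorant belongs to $P$. In particular, there is some $a_0\in P$. If $a_0\le g-\eta$ on $F$, we are done. Otherwise $a_0(x)>g(x)-\eta$ for some $x\in F$. As $\Delta_g(x)>\delta$, there is also $a_1\in P$ with $a_1(x)<g(x)-\delta$.

We claim that $a:=(a_0+a_1)/2$ has the required property. Let $y\in F$ and put $s_j:=g(y)-a_j(y)\ge0$ for $j=0,1$. By \eqref{e:hyp},
\begin{align*}
\frac{t\delta}2&\ge a_0\bigl(y+t(x-y)\bigr)+a_1\bigl(y-t(x-y)\bigr)-2g(y)\\
&=t\bigl(a_0(x)-a_1(x)\bigr)-(1-t)s_0-(1+t)s_1\\
&\ge t(\delta-\eta)-2(s_0+s_1).
\end{align*}
Since $\eta\le\delta/10$, it follows that $2(s_0+s_1)\ge4t\delta/10=4\eta$. Thus $g(y)-a(y)=(s_0+s_1)/2\ge\eta$.
\end{proof}

A Banach space is \emph{Asplund} if every continuous convex function on it is Fr\'echet differentiable on a dense set. Reflexive spaces and spaces with separable dual are Asplund \cite{Phelps}.

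We also need the following result of Davis, Figiel, Johnson and Pe\l czy\'nski \cite[Lemma~1]{DFJP}. Let $W$ be a symmetric convex weakly compact subset of a Banach space $X$ with unit ball $B$, and let $\|\cdot\|_k$ be the gauge of $2^kW+2^{-k}B$. Then
\begin{equation}\label{e:dfjp}
Y:=\Bigl\{y\in X\Bigm|\|y\|_Y^2:=\sum_{k\ge1}\|y\|_k^2<\infty\Bigr\}
\end{equation}
is a reflexive Banach space, it is continuously embedded in $X$, and its unit ball contains $W$.

\begin{theorem}\label{t:main}
Let a group $G$ act on a Banach space $X$ by continuous affine maps. The action has the majorant property in each of the following cases:

$(i)$ $X$ is an Asplund space and all orbits are bounded;

$(ii)$ all orbits are relatively weakly compact.
\end{theorem}

\begin{proof}
Let $f$ be invariant and let $g$ be an invariant continuous convex majorant of $f$. The infimum of a chain of invariant members of $[f,g]$ is again such a member. Hence there is a function $h$ that is minimal among the invariant members of $[f,g]$. Suppose that $h\notin\Sigma^+(f)$. By Proposition~\ref{p:slack}, $h$ is continuous and the set $U:=\{\Delta_h>0\}$ is nonempty and open.

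We first find $x_0\in U$ such that
\begin{equation}\label{e:smooth}
\lim_{t\downarrow0}\ \sup_{v\in Gx_0-x_0}\frac{h(x_0+tv)+h(x_0-tv)-2h(x_0)}t=0 .
\end{equation}
In case $(i)$ we take any point of $U$ at which $h$ is Fr\'echet differentiable.

In case $(ii)$ let $T_\gamma x:=\gamma x-\gamma0$ be the linear part of $\gamma\in G$. These operators form a pointwise bounded, hence bounded, group. Passing to the equivalent norm $\sup_\gamma\|T_\gamma x\|$, we may assume that they are isometries. Take $x_1\in U$. The closed convex hull $W$ of $Gx_1-Gx_1$ is symmetric, is invariant under every $T_\gamma$, and is weakly compact by Krein's theorem. Consequently every $T_\gamma$ is an isometry of the space $Y$ in \eqref{e:dfjp}. The function $y\mapsto h(x_1+y)$ is convex and continuous on the reflexive space $Y$. It is therefore Fr\'echet differentiable at some $y_0\in Y$ with $x_0:=x_1+y_0\in U$. For all $\gamma\in G$,
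\[
\|\gamma x_0-x_0\|_Y=\|(\gamma x_1-x_1)+T_\gamma y_0-y_0\|_Y\le1+2\|y_0\|_Y ,
\]
and \eqref{e:smooth} follows.

Now choose $0<\delta<\Delta_h(x_0)$, and choose $t\in(0,1]$ for which the supremum in \eqref{e:smooth} is at most $\delta/2$. Put $E:=Gx_0$. Since $\Delta_h$ is invariant, $\Delta_h>\delta$ on $E$. If $x\in E$ and $y=\gamma x_0$, then
\[
h\bigl(y\pm t(x-y)\bigr)=h\bigl(x_0\pm t(\gamma^{-1}x-x_0)\bigr).
\]
Thus \eqref{e:hyp} holds for $h$. By Lemma~\ref{l:lower}, $\conv(h-\eta\one_E)\in[f,h]$ for some $\eta>0$. This function is invariant and is smaller than $h$ at $x_0$, contrary to the choice of $h$.
\end{proof}

\begin{remark}
Let $G$ be a bounded group of linear operators on an Asplund space, and let $K\subset X^*$ be a nonempty weak$^*$ compact convex set invariant under the adjoints. Apply Theorem~\ref{t:main} to $f(x)=\min_{x^*\in K}x^*(x)$ and $g(x)=\max_{x^*\in K}x^*(x)$. The resulting $h$ is sublinear, and it is affine by the sandwich theorem and minimality. Since $h\le g$, it is a fixed point in $K$. This is the theorem of Namioka and Phelps \cite{NP} for such groups.
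\end{remark}

\begin{remark}
Case $(ii)$ covers every group of measure-preserving transformations acting on $L^1$ of a probability space, since the orbits are uniformly integrable.
\end{remark}

\section{Invariant functions without invariant minimal convex majorants}\label{s:neg}

For a nonempty set $A$ define $p:\ell^1(A)\to\R$ by
\begin{equation}\label{e:p}
p(x):=\|x\|_1-\|x\|_\infty=\inf_{a\in A}\ \sum_{b\ne a}|x(b)| .
\end{equation}
This function is nonnegative, p.h., $1$-Lipschitz and invariant under permutations of $A$.

\begin{lemma}\label{l:l1}
Let a group $G$ act linearly on a vector space $X$ and by permutations on $A$. Suppose that every finite subset of $A$ has arbitrarily many pairwise disjoint translates. If $J:X\to\ell^1(A)$ is a nonzero equivariant linear map, then $p\circ J$ has the invariant sublinear majorant $\|J\cdot\|_1$, but it has no invariant minimal convex majorant.
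\end{lemma}

\begin{proof}
Let $h$ be an invariant convex majorant of $p\circ J$. Given $x\in X$ and $\varepsilon>0$, take a finitely supported $w$ with $\|Jx-w\|_1<\varepsilon$. Take $\gamma_1,\dots,\gamma_m$ such that the vectors $\gamma_iw$ have disjoint supports. By \eqref{e:orbit},
\[
h(x)\ge p\Bigl(\frac1m\sum_i\gamma_iJx\Bigr)\ge p\Bigl(\frac1m\sum_i\gamma_iw\Bigr)-\varepsilon=\|w\|_1-\frac{\|w\|_\infty}m-\varepsilon .
\]
Letting $m\to\infty$ and then $\varepsilon\to0$, we get $h\ge\|J\cdot\|_1$. Choose $a\in A$ such that $x\mapsto(Jx)(a)$ is not identically zero. Then $x\mapsto\sum_{b\ne a}|(Jx)(b)|$ is a convex majorant of $p\circ J$ that lies below $h$ and differs from it.
\end{proof}

\begin{example}\label{ex:shift}
Taking $J$ to be the identity, we see that the shift on $\ell^1(\Z)$ does not have the majorant property, although it generates a cyclic group of isometries. Taking $J$ to be the inclusion, we get the same conclusion for the shift on the Hilbert space $\{x\mid\sum_{k\in\Z}(1+k^2)x(k)^2<\infty\}$. Thus neither hypothesis in Theorem~\ref{t:main}$(i)$ can be dropped, even for $G=\Z$.
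\end{example}

\begin{theorem}\label{t:spaces}
$(i)$ All actions on a normed space $X$ by continuous linear maps have the majorant property if and only if $X$ is finite-dimensional.

$(ii)$ Let $X$ be a Banach space with an unconditional basis. All bounded groups of linear operators on $X$ have the majorant property if and only if $X$ is an Asplund space.
\end{theorem}

\begin{proof}
The ``if'' parts are contained in Theorems~\ref{t:fin} and~\ref{t:main}.

$(i)$ An infinite-dimensional $X$ contains a biorthogonal system $(e_k,e_k^*)_{k\in\mathbb N}$, which we scale so that $\sum_k\|e_k^*\|\le1$. Then $Jx:=(e_k^*(x))_k$ is a continuous map into $\ell^1(\mathbb N)$. The finitely supported permutations $\sigma$ of $\mathbb N$ act on $X$ by
\[
\sigma x:=x+\sum_ke_k^*(x)(e_{\sigma(k)}-e_k).
\]
The map $J$ is equivariant, so Lemma~\ref{l:l1} applies.

$(ii)$ If $X$ is not Asplund, then $X^*$ is nonseparable and the basis is not shrinking. By a theorem of James \cite[Theorem~3.3.1]{AK}, $X$ is then isomorphic to $\ell^1(\Z)\oplus X_0$ for some $X_0$. Let $\Z$ act by the shift on the first summand and trivially on the second. Apply Lemma~\ref{l:l1} to the projection onto the first summand.
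\end{proof}

Boundedness of the orbits is needed even for commuting isometries of a Hilbert space. The isometries in the next example are block rotations of the kind introduced by Edelstein \cite{Ed}.

\begin{example}
Let $I:=\{(n,j)\mid n\ge2,\ j\in\Z/n\Z\}$. Put $a(n,0):=n$, and $a(n,j):=0$ for $j\ne0$. The set
\[
X:=\Bigl\{x\in a+\ell^2(I)\Bigm|\sum_jx(n,j)=n\text{ for all }n\Bigr\}
\]
is a Hilbert space with origin $a$. Let $\gamma_n$ permute the coordinates of the $n$th block cyclically. The maps $\gamma_n$ generate a commutative group $G$ of affine isometries. Consider the $1$-Lipschitz convex functions
\[
u(x):=\sup_{n,j}\bigl(-1-x(n,j)\bigr),\quad g:=\max\{u,0\},\quad q(x):=\max\Bigl\{u(x),\ \sup_n\frac{-1-x(n,0)}{n+1}\Bigr\}.
\]
The first two are invariant, $u\le q\le g$, and $q(a)=-1<0=g(a)$. The function $f:=\inf_{\gamma\in G}q\circ\gamma$ is invariant and $1$-Lipschitz, and $u\le f\le q$.

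Let $h$ be an invariant convex majorant of $f$ and let $x\in X$. If $z$ is the mean of $x,\gamma_nx,\dots,\gamma_n^{n-1}x$, then the $n$th block of every $\gamma z$ consists of ones. By \eqref{e:orbit}, $h(x)\ge f(z)\ge-2/(n+1)$. As $n$ is arbitrary and $h\ge u$, we obtain $h\ge g\ge q$. Since $h(a)>q(a)$, the majorant $h$ is not minimal.
\end{example}

It remains to determine which groups work in every space. A topological group $G$ is \emph{precompact} if for every neighbourhood $V$ of the identity $e$ there is a finite set $F$ with $G=FV$. In particular, a discrete group is precompact only if it is finite.

\begin{theorem}\label{t:groups}
For a topological group $G$ the following assertions are equivalent:

$(i)$ $G$ is precompact;

$(ii)$ every strongly continuous representation of $G$ by linear isometries of a Banach space has the majorant property;

$(iii)$ in every such representation, each invariant Lipschitz p.h.\ function has an invariant minimal convex majorant.
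\end{theorem}

\begin{proof}
If $G$ is precompact, the orbits are totally bounded, and $(ii)$ follows from Theorem~\ref{t:main}$(ii)$. To deduce $(iii)$ from $(ii)$, use a majorant of the form $k\|\cdot\|$. We now assume that $G$ is not precompact and disprove $(iii)$.

There is a neighbourhood $U$ of $e$ such that $G\ne FUU^{-1}$ for all finite $F$. Then
\begin{equation}\label{e:fuf}
G\ne FUF'\quad\text{for all finite }F,F'\subset G .
\end{equation}
This is a known observation of Solecki and Uspenskij \cite{Sol,Usp}, and we include the argument. Suppose that $G=\bigcup_{i=1}^nFUb_i$ with $F$ finite and $n$ as small as possible. Take $c\notin FUU^{-1}$. Then $cUb_1$ misses $FUb_1$, so it lies in $\bigcup_{i\ge2}FUb_i$. Hence $G=\bigcup_{i\ge2}(F\cup Fc^{-1}F)Ub_i$, a contradiction.

By the Birkhoff--Kakutani construction there is a continuous left-invariant pseudometric $d$ on $G$ with $\{\gamma\mid d(e,\gamma)<2\}\subset U$. Let $K$ be the set of $1$-Lipschitz functions $\varphi:(G,d)\to[0,1]$. For finitely supported $x:G\to\R$ put
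\[
\langle\varphi,x\rangle:=\sum_a\varphi(a)x(a),\qquad\|x\|:=\sup_{\varphi\in K}|\langle\varphi,x\rangle| ,
\]
and let $X$ be the Hausdorff completion for this seminorm. Left translations act on $X$ by linear isometries. The representation is strongly continuous, because $\|\one_{\{a\}}-\one_{\{b\}}\|\le d(a,b)$. For $x\in X$ and $\theta\in G$ define
\[
g(x):=\sup_{\varphi\in K}\langle\varphi,x\rangle,\qquad q_\theta(x):=\sup_{\varphi\in K,\ \varphi(\theta)=0}\langle\varphi,x\rangle,\qquad f:=\inf_{\theta\in G}q_\theta .
\]
The function $f$ is nonnegative, invariant, p.h.\ and $1$-Lipschitz.

Suppose that $h\in\Sigma^+(f)$ is invariant. Let $x$ have finite support $F$, let $\varphi\in K$, and let $m\ge1$. Using \eqref{e:fuf}, choose $\gamma_1,\dots,\gamma_m$ successively so that $\gamma_j\notin\bigcup_{i<j}\gamma_iFUF^{-1}$. The sets $\gamma_iF$ are then at mutual distance at least $2$. Put $z:=\frac1m\sum_i\gamma_ix$.

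Given $\theta\in G$, there is an index $i_0$ such that $d(\theta,\gamma_iF)\ge1$ for all $i\ne i_0$. The partial function that equals $0$ at $\theta$ and $\varphi(a)$ at $\gamma_ia$, for $a\in F$ and $i\ne i_0$, is $1$-Lipschitz. By McShane's extension formula and truncation, it extends to some $\psi\in K$. Therefore
\[
q_\theta(z)\ge\langle\psi,z\rangle\ge\Bigl(1-\frac1m\Bigr)\langle\varphi,x\rangle-\frac{\|x\|}m .
\]
The same lower bound holds for $f(z)$ and, by \eqref{e:orbit}, for $h(x)$. Letting $m\to\infty$ and varying $\varphi$, we get $h(x)\ge g(x)$. Since $h$ is Lipschitz, $h\ge g$ on $X$. But $f\le q_e\le g$ and $q_e(\one_{\{e\}})=0<1=g(\one_{\{e\}})$. This contradicts the minimality of $h$.
\end{proof}

\section{Minimal convex majorants and the axiom of choice}\label{s:ac}

In this section we work in Zermelo--Fraenkel set theory without choice (ZF). The proofs of Proposition~\ref{p:slack} and Lemma~\ref{l:lower} remain valid, since they use only finitely many choices and finite-dimensional separation.

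Consider the following property of a normed space $X$.

\begin{itemize}
\item[(A)] For every continuous convex $g:X\to\R$, every nonempty open $U\subset X$ and every $\varepsilon>0$, there are $x\in U$ and $r>0$ such that $g(x+v)+g(x-v)-2g(x)\le\varepsilon\|v\|$ whenever $\|v\|\le r$.
\end{itemize}

Asplund spaces have this property, but a proof that a given space is Asplund may use choice. For this reason we verify (A) directly for uniformly smooth spaces. The Hahn--Banach theorem for uniformly smooth spaces is known to hold in ZF \cite{AlMo}.

\begin{theorem}[ZF]\label{t:zf}
$(i)$ Every uniformly smooth normed space, in particular every inner product space, has property {\rm(A)}.

$(ii)$ Let $X$ have property {\rm(A)}. There is an explicitly defined map that assigns to each $f:X\to\R$ and each continuous convex majorant $g:X\to\R$ of $f$ a function $M(f,g)\in\Sigma^+(f)$ with $M(f,g)\le g$. Moreover, $M(f\circ\gamma,g\circ\gamma)=M(f,g)\circ\gamma$ for every surjective linear isometry $\gamma$.
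\end{theorem}

\begin{proof}
$(i)$ Put
\[
\omega(r):=\sup\{\|u+v\|^2+\|u-v\|^2-2\|u\|^2\mid\|u\|\le1,\ \|v\|=r\}.
\]
The expression under the supremum is at most $2r^2+2\|u\|(\|u+v\|+\|u-v\|-2\|u\|)$. Use the triangle inequality when $\|u\|\le\sqrt r$ and uniform smoothness otherwise. This gives $\omega(r)=o(r)$ as $r\to0$.

Choose a closed ball $B\subset U$ with centre $x_0$ and radius $2\rho\le2$ on which $|g|$ is bounded by a constant $C$. Put $\lambda:=(2C+1)/\rho^2$ and $\Phi(x):=g(x)-\lambda\|x-x_0\|^2$. Fix $r\in(0,\rho]$ with $\lambda\omega(r)+2r^2\le\varepsilon r$, and take $x\in B$ with $\Phi(x)>\sup_B\Phi-r^2$. Comparison with $\Phi(x_0)$ shows that $\|x-x_0\|\le\rho$. If $\|v\|=r$, then $x\pm v\in B$, and so
\[
g(x+v)+g(x-v)-2g(x)\le\lambda\omega(r)+2r^2\le\varepsilon\|v\| .
\]
By convexity the bound $\varepsilon\|v\|$ holds for all $\|v\|\le r$.

$(ii)$ For $h\in[f,g]$ and positive integers $m,j$, let $E_{m,j}(h)$ be the set of all $x$ such that $\|x\|\le m$, $\Delta_h(x)>1/m$ and
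\[
h(x+v/j)+h(x-v/j)-2h(x)\le\frac1{2mj}\quad\text{whenever }\|v\|\le2m .
\]
If $h\notin\Sigma^+(f)$, one of these sets is nonempty. Indeed, for some $m$ the open set $\{x\mid\|x\|<m,\ \Delta_h(x)>1/m\}$ is nonempty. Apply (A) to it with $\varepsilon=1/(4m^2)$, and take $j\ge2m/r$.

For $h\notin\Sigma^+(f)$, let $(m,j)$ be the lexicographically first pair with $E_{m,j}(h)\ne\varnothing$, and put
\[
Rh:=\conv\Bigl(h-\frac1{10mj}\one_{E_{m,j}(h)}\Bigr).
\]
By Lemma~\ref{l:lower} with $\delta=1/m$ and $t=1/j$, we have $Rh\in[f,h]$. Clearly $Rh\ne h$. For $h\in\Sigma^+(f)$ put $Rh:=h$.

Define $g_0:=g$, $g_{\alpha+1}:=Rg_\alpha$, and $g_\beta:=\inf_{\alpha<\beta}g_\alpha$ for limit ordinals $\beta$. This is a nonincreasing transfinite sequence in the set $[f,g]$, so by Hartogs' theorem it is eventually constant. Its final value $M(f,g)$ is fixed by $R$ and hence belongs to $\Sigma^+(f)$. Every step commutes with surjective linear isometries.
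\end{proof}

Taking $g=f(x)+k\|\cdot-x\|$, we see in ZF that every $k$-Lipschitz function on a uniformly smooth space is the pointwise minimum of its minimal convex majorants. For general spaces, even the existence of one such majorant is as strong as Zorn's lemma. We use the fact that in ZF the axiom of choice follows from the \emph{axiom of multiple choice} \cite[Theorem~9.1]{Jech}. The latter states that for each family $(A_i)_{i\in I}$ of nonempty sets there is a family of nonempty finite subsets $B_i\subset A_i$.

\begin{theorem}[ZF]\label{t:ac}
The axiom of choice holds if and only if, for every set $A$, every $1$-Lipschitz p.h.\ function on $\ell^1(A)$ has a minimal convex majorant.
\end{theorem}

\begin{proof}
The ``only if'' part is contained in \cite[Theorem~3.2]{Gor}. For the converse we prove the axiom of multiple choice. We may assume that the sets $A_i$ are pairwise disjoint. Let $A$ be their union, and let $\pi_i$ be the coordinate projection of $\ell^1(A)$ onto $X_i:=\ell^1(A_i)$. With $p$ as in \eqref{e:p}, the function $f:=\sup_ip\circ\pi_i$ is nonnegative, p.h.\ and $1$-Lipschitz. Fix $g\in\Sigma^+(f)$, and recall that $g$ is $1$-Lipschitz. The functions
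\[
g_i(y):=\inf\{g(y+w)\mid w\in\ker\pi_i\},\qquad y\in X_i,
\]
are convex and $1$-Lipschitz. They satisfy $g_i\ge p$ on $X_i$ and $g_i\circ\pi_i\le g$.

We claim that for each $i$ there is $y\in X_i$ with $g_i(y)<\|y\|_1$. Suppose that this fails for some $i$, and take $a\in A_i$. Then
\[
q(x):=\max\Bigl\{\|\pi_ix\|_1-|x(a)|,\ \sup_{j\ne i}g_j(\pi_jx)\Bigr\}
\]
belongs to $[f,g]$. For $x=t\one_{\{a\}}$ with $t>g(0)$ we have $q(x)\le g(0)<t\le g_i(x)\le g(x)$. This contradicts the minimality of $g$ and proves the claim. By continuity, $y$ can be taken finitely supported.

Let $\mathcal F_{i,m}$ be the family of supports of those $y\in X_i$ for which
\begin{equation}\label{e:family}
|\operatorname{supp}y|\le m,\qquad\|y\|_\infty\le m,\qquad g_i(y)<\|y\|_1-\frac1m .
\end{equation}
Let $m=m(i)$ be the least positive integer for which $\mathcal F:=\mathcal F_{i,m}$ is nonempty. The members of $\mathcal F$ are nonempty sets, since $g_i\ge0$.

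The family $\mathcal F$ does not contain $m^2$ pairwise disjoint members. Otherwise the mean $z$ of $m^2$ disjointly supported vectors satisfying \eqref{e:family} would give
\[
g_i(z)<\|z\|_1-\frac1m\le\|z\|_1-\|z\|_\infty=p(z),
\]
which is impossible. Call a subset of $A_i$ a \emph{transversal} if it meets every member of $\mathcal F$. The union of a largest disjoint subfamily of $\mathcal F$ is a finite transversal. Let $\tau\ge1$ be the least size of a transversal.

By a standard counting argument, there are at most $m^\tau$ transversals of size $\tau$. Indeed, a set $S$ with $|S|<\tau$ misses some $F\in\mathcal F$. Every transversal containing $S$ then contains one of the at most $m$ sets $S\cup\{b\}$, $b\in F$. By downward induction on $|S|$, at most $m^{\tau-|S|}$ transversals of size $\tau$ contain $S$.

Consequently the union $B_i$ of all transversals of size $\tau$ is a nonempty finite subset of $A_i$. It is uniquely determined by $g$ and $i$, so the family $(B_i)_{i\in I}$ exists.
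\end{proof}

\begin{remark}
The Hahn--Banach theorem follows from the Boolean prime ideal theorem, and so does not imply the axiom of choice \cite{Jech}. Thus the existence theorem of \cite{Gor} is strictly stronger than its concave case, even for Lipschitz p.h.\ functions. Note also that a maximal convex subset $T$ of the epigraph of $f$ yields the minimal convex majorant $x\mapsto\inf\{r\mid(x,r)\in T\}$. Hence in \cite[Theorem~2.5]{Yos} arbitrary sets can be replaced by closed cones with nonempty interior in the spaces $\ell^1(A)\times\R$.
\end{remark}

\section{Invariant lower envelope presentations, convex components and Demyanov--Rubinov sub(super)differentials}\label{s:app}

Throughout this section a group $G$ acts on a Banach space $X$ by linear isometries, and one of the conditions $(i)$, $(ii)$ of Theorem~\ref{t:main} holds. We denote by $\Sigma^+_G(f)$ the set of invariant members of $\Sigma^+(f)$.

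\begin{theorem}\label{t:env}
If $f:X\to\R$ is invariant and Lipschitz, then
\[
\min_{h\in\Sigma^+_G(f)}h(x)=\sup_{z\in\conv(Gx)}f(z)\quad\text{for all }x\in X .
\]
In particular, $f$ is the lower envelope of its invariant minimal convex majorants if and only if $f(z)\le f(x)$ whenever $z\in\conv(Gx)$.
\end{theorem}

\begin{proof}
Fix $x$ and let $c$ be the supremum, which is finite. By \eqref{e:orbit}, $h(x)\ge c$ for all $h\in\Sigma^+_G(f)$. If $k$ is a Lipschitz constant of $f$, then $g:=c+k\operatorname{dist}(\cdot,\conv(Gx))$ is an invariant continuous convex majorant of $f$ with $g(x)=c$. It remains to apply Theorem~\ref{t:main}.
\end{proof}

For permutations of coordinates, the last condition of the theorem is Schur convexity. Presentations by invariant convex functions, without minimality, are known in the theory of risk measures \cite{MW}.

Following \cite{Gor}, we call a maximal convex subset of a set a \emph{convex component} of that set.

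\begin{theorem}
Let $Q\subset X$ be closed and invariant, and let $C\subset Q$ be an invariant open convex set containing the origin. Then $C$ is contained in an invariant convex component of $Q$.
\end{theorem}

\begin{proof}
The function $f(x):=\inf\{1/t\mid t>0,\ [0,tx]\subset Q\}$ is real-valued, nonnegative, invariant and p.h. An open convex neighbourhood of the origin lies in $Q$ if and only if its gauge majorizes $f$. By Theorem~\ref{t:main} there is $h\in\Sigma_G^+(f)$ below the gauge of $C$. This function is continuous, nonnegative and sublinear. Hence $D:=\{h<1\}$ is invariant, contains $C$, and is maximal among the open convex subsets of $Q$.

The closure $\overline D$ lies in $Q$. If $S$ is convex and $\overline D\subset S\subset Q$, then $\operatorname{int}S=D$, and therefore $S\subset\overline D$. Thus $\overline D$ is the required component.
\end{proof}

Finally, let $\varphi$ be finite near a point $\bar x\in X$, and suppose that its lower and upper radial directional derivatives at $\bar x$ are bounded on the unit ball. The lower and upper Demyanov--Rubinov superdifferentials of $\varphi$ at $\bar x$ consist of the minimal continuous sublinear majorants of these two derivatives. The corresponding subdifferentials consist of their maximal continuous superlinear minorants \cite[Section~5]{Gor}.

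\begin{theorem}
If $\varphi(\bar x+\gamma v)=\varphi(\bar x+v)$ for all $\gamma\in G$ and all $v$ near the origin, then each of the four Demyanov--Rubinov sub(super)differentials of $\varphi$ at $\bar x$ contains an invariant element.
\end{theorem}

\begin{proof}
Let $f$ be one of the two derivatives or its negative. Then $f$ is invariant and p.h., and $f\le k\|\cdot\|$ for some $k$. Theorem~\ref{t:main} gives a continuous member of $\Sigma^+_G(f)$, and this member is sublinear. For the subdifferentials, change its sign.
\end{proof}

By Example~\ref{ex:shift}, the conclusion fails for the shift on $\ell^1(\Z)$, with $\varphi=p$ and $\bar x=0$.

\section{Conclusion}

In convex analysis an invariant supporting functional can be obtained either from amenability of the group or from the geometry of the space. For minimal convex majorants of arbitrary functions, the geometric principle remains valid (Theorem~\ref{t:main}), while amenability has to be replaced by precompactness (Theorem~\ref{t:groups}). Geometry also governs the role of Zorn's lemma. It can be eliminated in uniformly smooth spaces, whereas in the spaces $\ell^1(A)$ its full strength is needed.

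One intermediate case is not settled here. For spaces containing no copy of $\ell^1$, the fixed point theorem behind the concave case already fails for some nonamenable groups \cite{GM}. We do not know whether every amenable group of linear isometries of such a space has the majorant property.

\begin{thebibliography}{99}

\bibitem{AM} Agnew RP, Morse AP. Extensions of linear functionals, with applications to limits, integrals, measures, and densities. Ann of Math. 1938;39:20--30.

\bibitem{Day} Day MM. Fixed-point theorems for compact convex sets. Illinois J Math. 1961;5:585--590.

\bibitem{RN} Ryll-Nardzewski C. On fixed points of semigroups of endomorphisms of linear spaces. In: Proc. Fifth Berkeley Sympos. Math. Statist. and Probability, Vol.~II, Part~1. 1967. p.~55--61.

\bibitem{NP} Namioka I, Phelps RR. Banach spaces which are Asplund spaces. Duke Math J. 1975;42:735--750.

\bibitem{GM} Glasner E, Megrelishvili M. On fixed point theorems and nonsensitivity. Israel J Math. 2012;190:289--305.

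\bibitem{Gor} Gorokhovik VV. Minimal convex majorants of functions and Demyanov--Rubinov super(sub)differentials. 2018. arXiv:1801.01282.

\bibitem{DR} Demyanov VF, Rubinov AM. Constructive Nonsmooth Analysis. Frankfurt: Peter Lang; 1995.

\bibitem{Gor22} Gorokhovik VV. Regularly abstract convex functions with respect to the set of Lipschitz continuous concave functions. 2022. arXiv:2208.01541.

\bibitem{MLS} Mart\'inez-Legaz JE, Svaiter BF. Minimal convex functions bounded below by the duality product. Proc Amer Math Soc. 2008;136:873--878.

\bibitem{BW} Bauschke HH, Wang X. The kernel average for two convex functions and its application to the extension and representation of monotone operators. Trans Amer Math Soc. 2009;361:5947--5965.

\bibitem{CSS} Cavagnari G, Savar\'e G, Sodini GE. Extension of monotone operators and Lipschitz maps invariant for a group of isometries. 2023. arXiv:2305.04678.

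\bibitem{Yos} Yoshinobu Y. Convex sets and Axiom of Choice. 2026. arXiv:2602.01739.

\bibitem{Lang} Lang U. Injective hulls of certain discrete metric spaces and groups. J Topol Anal. 2013;5:297--331.

\bibitem{Rock} Rockafellar RT. Convex Analysis. Princeton (NJ): Princeton University Press; 1970.

\bibitem{NA} Namioka I, Asplund E. A geometric proof of Ryll-Nardzewski's fixed point theorem. Bull Amer Math Soc. 1967;73:443--445.

\bibitem{Phelps} Phelps RR. Convex Functions, Monotone Operators and Differentiability. 2nd ed. Berlin: Springer; 1993.

\bibitem{DFJP} Davis WJ, Figiel T, Johnson WB, Pe\l czy\'nski A. Factoring weakly compact operators. J Funct Anal. 1974;17:311--327.

\bibitem{AK} Albiac F, Kalton NJ. Topics in Banach Space Theory. New York (NY): Springer; 2006.

\bibitem{Ed} Edelstein M. On non-expansive mappings of Banach spaces. Proc Cambridge Philos Soc. 1964;60:439--447.

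\bibitem{Sol} Solecki S. Actions of non-compact and non-locally compact Polish groups. J Symbolic Logic. 2000;65:1881--1894.

\bibitem{Usp} Uspenskij VV. On subgroups of minimal topological groups. Topology Appl. 2008;155:1580--1606.

\bibitem{AlMo} Albius E, Morillon M. Uniform smoothness entails Hahn--Banach. Quaest Math. 2001;24:425--439.

\bibitem{Jech} Jech TJ. The Axiom of Choice. Amsterdam: North-Holland; 1973.

\bibitem{MW} Mao T, Wang R. Risk aversion in regulatory capital principles. SIAM J Financial Math. 2020;11:169--200.

\end{thebibliography}
\end{document}
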